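# Existence of Least Squares Estimators in Identifiable Quadratic Measurements Regression: Sharp Conditions and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform $s$-regularity is the rank condition that makes a quadratic measurements regression model identifiable on each support. We show that, with $m$ measurements, it guarantees a sparsity-constrained least squares estimator for all data if and only if $s\le2$ or $m=s$. This corrects an existence theorem of Fan, Wang and Yan. We construct identifiable models in which, as the noise vanishes, the estimator fails to exist with limiting probability at least $1-0.854^{\lfloor s/5\rfloor}$. Our main result is that deciding whether the estimator exists with probability one is complete for $\forall\exists\mathbb R$, the second level of the theory of the reals. This holds even for uniformly regular designs with positive semidefinite measurement matrices of rank at most one. Hence no universally quantified rank condition characterizes almost sure existence, unless that hierarchy collapses.

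**Keywords:** Quadratic measurements regression; sparsity; uniform $s$-regularity; existence of minimizers; theory of the reals.

## 1. Introduction

Many nonlinear inverse problems have observations that are quadratic in the unknown signal. Fan *et al.* (2018) treated them together through the quadratic measurements regression (QMR) model

$$y_i=x^TA_ix+b_i^Tx+\varepsilon_i,\quad i=1,\dots,m,\qquad \|x\|_0\le s, \tag{1}$$

where the *design* consists of symmetric matrices $A_i\in\mathbb R^{n\times n}$ and vectors $b_i\in\mathbb R^n$. With $Q(x)=(x^TA_ix+b_i^Tx)_{i=1}^m$, a least squares estimator is a solution of

$$\min_x\ f_y(x):=\|Q(x)-y\|^2\quad\text{s.t. }\|x\|_0\le s. \tag{2}$$

Fan *et al.* (2019) based the theory of (2) on a rank condition, uniform $s$-regularity. It amounts to injectivity of $Q$ on every coordinate subspace of dimension $s$. Two examples show what this condition allows.

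**Example 1 (Phase retrieval and localization).** Real phase retrieval has $A_i=a_ia_i^T$ and $b_i=0$, and is identifiable only up to sign. Localization from squared distances has $A_i=I$. Under the assumptions of Fan *et al.* (2019), the objective is coercive on the feasible set in both problems.

**Example 2 (An identifiable model without a best fit).** Let

$$Q_3(a,b,c)=(a,\ ab,\ ac-b,\ c-b^2).$$

The first measurement gives $a$. Then $b$ is given by the second if $a\neq0$ and by the third if $a=0$. The fourth gives $c$. Thus $Q_3$ is injective. However, $Q_3(t,t^{-1},t^{-2})=(t,1,0,0)$, whereas $y=(0,1,0,0)$ is not a value of $Q_3$. For this $y$ the infimum of $f_y$ is zero and is not attained.

Example 2, which Lemma 1 below extends to all $n>s=3$, contradicts Lemma 1 and the existence assertion of Theorem 1 in Fan *et al.* (2019). Their proof needs the quartic part of $f_y$ to be bounded away from zero on sparse unit vectors, and this can fail when linear terms are present. Their treatment of the homogeneous case is unaffected.

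One bad data vector matters little when the noise has a density. The statistical questions are whether the estimator exists with probability one, and whether this can be read off from the design.

For homogeneous quadratic measurements, injectivity modulo phase implies stability (Thaker *et al.*, 2020). Error bounds for QMR under further assumptions appear in Fan *et al.* (2022, 2026). Outside QMR, best low-rank approximations of real tensors can fail to exist on sets of positive measure (de Silva and Lim, 2008), while their complex counterparts exist almost surely (Qi *et al.*, 2020). Ahmadi and Zhang (2020) proved that testing attainment for a single quartic objective is NP-hard. Le *et al.* (2023) used quantifier elimination to decide a closedness condition for sparse networks. To our knowledge, the exact complexity of almost sure existence has not been determined for polynomial regression, with or without identifiability.

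We first find all triples $(n,m,s)$ for which uniform regularity guarantees existence for all data (Theorem 1). We do the same for almost all data (Theorem 2), except that we leave open the cases $m>s=4$ and $(s,m)=(5,6),(6,7)$. We then show that failure can be overwhelmingly likely at arbitrarily small noise (Theorem 3). Our main result, Theorem 4, is that almost sure existence is $\forall\exists\mathbb R$-complete, and is just as hard for uniformly regular designs as for arbitrary ones.

Several tools are borrowed. Identity (3) is the standard proof of the quadratic Jacobian theorem of Wang (1980); see Bass *et al.* (1982), who also lower degrees by adding variables. Example 2 is a quadratic version of the usual affine chart of the surface $xz=y(y-1)$, one of those studied by Danielewski (1989). Our complexity upper bound adapts the elimination of generic and infinitesimal quantifiers of Koiran (1999) and Bürgisser and Cucker (2009). The main new construction is an injective quadratic map that loses a prescribed block of variables at infinity.

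We write $\|\cdot\|$ for the Euclidean norm, $\mathbb R^\Gamma$ for the vectors supported in $\Gamma$, and

$$S=\{x:\|x\|_0\le s\},\qquad X=Q(S),\qquad N=\{y:\text{(2) has no minimizer}\}.$$

Points of $\overline X\setminus X$ are called *missing*. A continuous map between Euclidean spaces is *proper* if preimages of bounded sets are bounded. The sets $X$ and $N$ are semialgebraic, and we use the standard dimension theory of such sets (Bochnak *et al.*, 1998). In particular, $N$ is either Lebesgue null or has nonempty interior.

Section 2 treats existence, Section 3 proves the completeness theorem, and Section 4 returns to the two examples.

## 2. Existence of Minimizers

### 2.1. *Uniform regularity*

Put $\mathcal A(x)=(A_1x+b_1,\dots,A_mx+b_m)^T$. The Jacobian of $Q$ at $x$ is $\mathcal A(2x)$.

**Definition 1** (Fan *et al.*, 2018, 2019). A design is *uniformly $s$-regular* if the columns of $\mathcal A(x)$ indexed by $\Gamma$ are linearly independent whenever $|\Gamma|=s$ and $x\in\mathbb R^\Gamma$.

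**Proposition 1.** *A design is uniformly $s$-regular if and only if $Q$ is injective on $\mathbb R^\Gamma$ for every $|\Gamma|=s$.*

**Proof.** By symmetry of the $A_i$,

$$Q(x)-Q(x')=\mathcal A(x+x')(x-x'). \tag{3}$$

The vectors $x+x'$ and $x-x'$ range independently over $\mathbb R^\Gamma$. □

The next lemma transfers small examples to every ambient dimension.

**Lemma 1.** *Let $Q_0:\mathbb R^k\to\mathbb R^l$ be an injective quadratic map with $Q_0(0)=0$. Let $N_0$ be the set of points having no nearest point in its image. If $n\ge s\ge k$ and $m-s\ge l-k$, then some uniformly $s$-regular design has $N=N_0\times\mathbb R^{m-l}$.*

**Proof.** Define $Q_1:\mathbb R^s\to\mathbb R^m$ by $Q_1(w,w')=(Q_0(w),w',0)$. Let $V=(j^{i-1})$ be the $s\times n$ Vandermonde matrix, and put $Q(x)=Q_1(Vx)$. For $|\Gamma|=s$, the matrix $V$ maps $\mathbb R^\Gamma$ bijectively onto $\mathbb R^s$. Thus $Q$ is injective on $\mathbb R^\Gamma$, and $X=Q_0(\mathbb R^k)\times\mathbb R^{s-k}\times\{0\}$. □

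We will decide whether $N$ is null by the following two criteria.

**Lemma 2.** *Let $X\subseteq\mathbb R^m$ be nonempty and semialgebraic, and let $N$ be the set of points having no nearest point in $X$.*

(i) *Suppose that all missing points lie in an affine subspace $H$. Suppose also that each missing point is $\gamma(0)$ for a differentiable curve $\gamma:(-\delta,\delta)\to\overline X$ with $\gamma'(0)$ not parallel to $H$. Then $N$ is null.*

(ii) *Let $L\subseteq\overline X$ be an affine subspace, let $p\in L$, and let $\lambda$ be an affine function vanishing on $L$. Suppose that, for some $\kappa>0$,*

$$\lambda(z)\ge\kappa\operatorname{dist}(z,L)>0\quad\text{for all }z\in X\text{ near }p.$$

*Then $N$ has nonempty interior.*

*Both hypotheses are preserved by invertible affine maps and by replacing $X$ with $X\times\mathbb R^j$.*

**Proof.** (i) Partition the missing points into finitely many smooth semialgebraic manifolds. Let $M$ be one of them, of dimension $d$. If $p\in M$ is a nearest point of $\overline X$ to $y$, then $y-p$ is orthogonal to $T_pM$ and to $\gamma'(0)$. These span a space of dimension $d+1$, because $M\subseteq H$. The semialgebraic set of all such pairs $(p,y)$ therefore has dimension at most $d+(m-d-1)=m-1$. Every $y\in N$ occurs in such a pair for some $M$.

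(ii) Write $\lambda(z)=\nu^T(z-p)$. Fix a small $\delta>0$ and take any $y$ with $\|y-p+\delta\nu\|<\kappa\delta$. Suppose that $z\in X$ is nearest to $y$. Since $p\in\overline X$, we have $\|z-p\|\le2\|y-p\|$, so the hypothesis applies to $z$.

Let $q$ be the orthogonal projection of $z$ on $L$, and let $\Delta=z-q\ne0$. Then $\nu^T\Delta\ge\kappa\|\Delta\|$, and hence

$$(y-q)^T\Delta=(y-p)^T\Delta<-\delta\kappa\|\Delta\|+\kappa\delta\|\Delta\|=0.$$

It follows that $\|y-q\|<\|y-z\|$, which is impossible because $q\in\overline X$.

The final assertion is immediate, with a different $\kappa$ if necessary. □

### 2.2. *Existence for all data*

**Lemma 3.** *Every injective quadratic map on $\mathbb R$ or $\mathbb R^2$ is proper.*

**Proof.** A nonconstant polynomial map on $\mathbb R$ is proper. On $\mathbb R^2$, suppose that $Q$ is bounded along a sequence $(u_k,v_k)\to\infty$. Passing to a subsequence and changing coordinates, assume that its direction tends to the first axis. Then $Q$ has no $u^2$ term, so

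$$Q(u,v)=u(\alpha+v\beta)+r(v).$$

By Proposition 1, $\alpha+v\beta$ never vanishes. Hence there is a linear functional $\lambda$ with $\lambda\alpha=1$ and $\lambda\beta=0$. Put $e=\lambda Q=u+\lambda r(v)$. In the coordinates $(e,v)$,

$$Q=e\alpha+ev\beta+h(v)$$

for a polynomial map $h$. Along a subsequence, $e_k\to e_\infty$ and $|v_k|\to\infty$. Boundedness of $Q$ gives $e_\infty v_k\beta+h(v_k)=o(|v_k|)$. The polynomial $e_\infty v\beta+h(v)$ is therefore constant. So $Q$ is constant on the curve $e=e_\infty$, a contradiction. □

**Theorem 1.** *Let $1\le s\le\min\{m,n\}$. The following are equivalent.*

(i) *For every uniformly $s$-regular design and every $y$, the function $f_y$ is coercive on $S$.*

(ii) *For every uniformly $s$-regular design, $N=\varnothing$.*

(iii) *Either $s\le2$ or $m=s$.*

**Proof.** Clearly (i) implies (ii). If $m>s\ge3$, then Example 2 and Lemma 1 contradict (ii).

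Assume (iii). It suffices to show that $Q$ is proper on each $\mathbb R^\Gamma$ with $|\Gamma|=s$. For $s\le2$ this is Lemma 3. For $m=s$ we use the theorem of Białynicki-Birula and Rosenlicht (1962) that an injective polynomial map $\mathbb R^s\to\mathbb R^s$ is surjective. The restriction of $Q$ is then a bijective local diffeomorphism. It is thus a homeomorphism, and so is proper. □

### 2.3. *Existence for almost all data*

**Lemma 4.** *If $Q:\mathbb R^3\to\mathbb R^m$ is injective and quadratic, then almost every point has a nearest point in $Q(\mathbb R^3)$.*

**Proof.** We may assume that $Q$ is not proper. We verify the hypothesis of Lemma 2(i), so affine changes of coordinates are allowed in both spaces.

Choose a sequence tending to infinity on which $Q$ is bounded, and coordinates $(a,b,c)$ in which its direction tends to the $c$-axis. There is no $c^2$ term in $Q$. The derivative $\partial_cQ=\alpha+a\beta_1+b\beta_2$ never vanishes, so $\alpha\notin\operatorname{span}(\beta_1,\beta_2)$. We can therefore write

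$$Q=(c+p,\ c\ell_1+r_1,\dots,c\ell_\rho+r_\rho,\ G).$$

Here $p$, the $r_j$ and the vector $G$ have degree at most two in $(a,b)$, and the $\ell_j$ are independent linear forms in $(a,b)$.

Along the sequence, $\|(a,b)\|\to\infty$ and

$$\ell_j=O(\|(a,b)\|^2/|c|)=o(\|(a,b)\|).$$

Thus $\rho\le1$. If $\rho=0$, then $G$ is injective and not proper, contrary to Lemma 3. Hence $\rho=1$, and we may take $\ell_1=a$. Since $a=o(|b|)$, there is no $b^2$ term in $G$:

$$G=g_0+ag_1+a^2g_2+b(\gamma_0+a\gamma_1).$$

The derivative of $G$ in the direction $(1,\tau)$ is $g_1+2ag_2+\tau\gamma_0+(b+\tau a)\gamma_1$. Suppose that it vanishes for some $a,b,\tau$. Choose $\omega$ so that the derivative of $c+p$ along $(1,\tau,\omega)$ vanishes, and then choose $c$ so that the derivative of $ca+r_1$ vanishes. This contradicts Proposition 1. Consequently $g_1\notin\operatorname{span}(g_2,\gamma_0,\gamma_1)$, and $a$ is an affine function of $Q$.

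Thus $a$ is bounded along the sequence. Pass to a subsequence and translate so that $a\to0$, restoring the above form by subtracting a multiple of the first component from the second. Since $|b|\to\infty$ and $G$ is bounded, now $\gamma_0=0$.

With $e=c+p$ as a new coordinate, the second component becomes

$$ae+h_0(a)+h(a)b+(\kappa_0-\kappa a)b^2,$$

where $h_0,h$ are polynomials and $\kappa_0,\kappa$ are constants. On the plane $a=0$ the map $G$ is constant, so injectivity forces $\kappa_0=0$ and $h(0)\ne0$. Boundedness along the sequence forces $\kappa\ne0$. We have shown that $Q$ is a polynomial function of

$$a,\qquad e,\qquad ab,\qquad \zeta=b\,(h(a)-\kappa ab).$$

Now take any sequence whose images converge to a missing point. Then $a,e,\zeta$ converge and $|b|\to\infty$. Hence $h(a)-\kappa ab\to0$, which gives $a\to0$ and $ab\to h(0)/\kappa$. Denote the other limits by $e_\infty,\zeta_\infty$, and consider the curve

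$$a=t,\qquad e=e_\infty,\qquad b=\frac{h(t)}{\kappa t}-\frac{\zeta_\infty}{h(0)}\qquad(t\neq0).$$

Along it, $a,e,ab,\zeta$ are polynomials in $t$ with the same four limits at $t=0$. Its image thus extends smoothly through the missing point and crosses the hyperplane $a=0$ transversally. All missing points lie in that hyperplane, so Lemma 2(i) applies. □

With five variables the conclusion fails. Define

$$Q_5(a,b,c,d,u)=(a,\ ab,\ u,\ uc,\ ad-b,\ c-b^2,\ d-c^2).$$

**Lemma 5.** *The map $Q_5$ is injective and has the following properties.*

(i) *Every sequence on which $Q_5\to0$ has a subsequence on which each variable tends to $0$ or, in absolute value, to $\infty$.*

(ii) *Let $\Omega=\{\xi\in\mathbb R^7:\xi_2<0,\ \xi_4^2>\xi_1^2+\xi_3^2\}$. For each $\xi\in\Omega$ and all sufficiently small $\sigma>0$, the point $\sigma\xi$ has no nearest point in $Q_5(\mathbb R^5)$.*

**Proof.** Write $z=Q_5(a,b,c,d,u)$. The variables $a,u$ are observed. We recover $b$ from $z_2$ if $a\ne0$ and from $z_5$ otherwise, and then recover $c,d$. Eliminating $c,d$ gives

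$$b\,(z_2b^2-1+2z_2z_6)=z_5-z_1(z_6^2+z_7).$$

If $z\to0$, then along a subsequence either $b\to0$ or $b$ is bounded away from zero. The identity shows that these two cases are as follows.

- **(A)** All five variables are $O(\|z\|)$, and $z_2,z_4=O(\|z\|^2)$.
- **(B)** $z_2b^2\to1$. Then $|b|,c,d\to\infty$ and $z_2>0$. Also $z_1=z_2/b=o(z_2)$ and $z_3=z_4/c=o(z_2)$.

This proves (i).

The subspace $z_1=z_2=z_3=0$ lies in the closure of the image. To see this, fix $z_4,\dots,z_7$ and let $b\to\infty$ with

$$c=b^2+z_6,\quad d=c^2+z_7,\quad a=(b+z_5)/d,\quad u=z_4/c.$$

Hence a nearest point $z$ to $\sigma\xi$ would satisfy

$$\|\sigma\xi-z\|^2\le\sigma^2(\xi_1^2+\xi_2^2+\xi_3^2), \tag{4}$$

and so $z=O(\sigma)$. Suppose that such points exist for a sequence $\sigma\to0$. In case (A), the left side of (4) is at least $\sigma^2(\xi_2^2+\xi_4^2)-O(\sigma^3)$. In case (B), it is at least

$$\sigma^2(\xi_1^2+\xi_2^2+\xi_3^2)+2\sigma z_2\,(|\xi_2|+o(1)).$$

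Both contradict (4). □

A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. The standard Gaussian measure of $\Omega$ is therefore

$$p_0=\tfrac12\left(1-\tfrac1{\sqrt2}\right)=\tfrac{2-\sqrt2}{4}.$$

**Theorem 2.** *Let $s\le\min\{m,n\}$.*

(i) *If $s\le3$ or $m=s$, then $N$ is null for every uniformly $s$-regular design.*

(ii) *If $s\ge5$ and $m\ge s+2$, or if $s\ge7$ and $m\ge s+1$, then $N$ has nonempty interior for some uniformly $s$-regular design.*

**Proof.** For (i), apply Theorem 1 or Lemma 4 to each of the finitely many supports.

By Lemma 5 and Fatou's lemma, the set $N_0$ belonging to $Q_5$ has positive measure. Lemma 1 then gives the first case of (ii).

For the second case, consider the map from $\mathbb R^7$ to $\mathbb R^8$ given by

$$z=(a,\ u,\ ac,\ b+ah,\ c-b^2,\ d-c^2,\ g-cd,\ h-ug).$$

If $a\ne0$ we recover $c,d,g,h,b$ in this order. If $a=0$ we recover $b,c,d,g,h$. So the map is injective. Whenever $ag\ne0$,

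$$u=\frac{z_4-b-az_8}{ag}. \tag{5}$$

Fix $z_3\ne0$ and $z_4,\dots,z_8$. Let $b\to\infty$, with $c,d,g,h$ determined by $z_5,\dots,z_8$, with $a=z_3/c$, and with $u$ given by (5). Then $a,u\to0$. Hence the closure of the image contains $L=\{z_1=z_2=0\}$.

If image points tend to $p=(0,0,1,0,0,0,0,0)$, then $|c|=|z_3/a|\to\infty$. As $c=b^2+z_5$, we get $c\to+\infty$ and eventually $a>0$. Moreover $g\sim c^3$, so (5) gives $u=O(a^{3/2})$. Lemma 2(ii) applies with $\lambda(z)=z_1$, and Lemma 1 completes the proof. □

### 2.4. *Small noise*

Uniform $2s$-regularity makes $Q$ injective on all of $S$. We now ask whether this suffices when the noise is small. For Gaussian noise, this is the same as replicating every measurement many times.

**Theorem 3.** *Let $n\ge2s$.*

(i) *Fix a uniformly $2s$-regular design and $|\Gamma|=s$. For almost every $x^*\in\mathbb R^\Gamma$ there are $\eta,C>0$ with the following property. If $y=Q(x^*)+\varepsilon$ and $\|\varepsilon\|\le\eta$, then (2) has a minimizer, and every minimizer satisfies $\|\hat x-x^*\|\le C\|\varepsilon\|$.*

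(ii) *Fix any $x^*$ with $\|x^*\|_0=s\ge5$. There is a uniformly $2s$-regular design with $m\le4s$ such that, for $y=Q(x^*)+\sigma\xi$ with $\xi$ standard Gaussian,*

$$\liminf_{\sigma\to0^+}\ \mathbb P(y\in N)\ \ge\ 1-\left(\frac{2+\sqrt2}{4}\right)^{\lfloor s/5\rfloor}.$$

**Proof.** (i) Put $X_\Gamma=Q(\mathbb R^\Gamma)$. The following semialgebraic sets have dimension less than $s$, where $\Gamma'$ ranges over supports of size $s$:

- the frontiers $\overline{X_{\Gamma'}}\setminus X_{\Gamma'}$;
- the intersections $X_\Gamma\cap X_{\Gamma'}=Q(\mathbb R^{\Gamma\cap\Gamma'})$ for $\Gamma'\ne\Gamma$;
- the set of discontinuities of $Q^{-1}:X_\Gamma\to\mathbb R^\Gamma$.

By injectivity, $Q(x^*)$ avoids them for almost every $x^*\in\mathbb R^\Gamma$. For such $x^*$ and small $\eta$, the set $\{x\in S:\|Q(x)-Q(x^*)\|\le2\eta\}$ is a compact subset of $\mathbb R^\Gamma$. It contains every feasible $x$ with $f_y(x)\le f_y(x^*)$, so a minimizer exists. By (3) and compactness, there is $c>0$ with

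$$c\|\hat x-x^*\|\le\|Q(\hat x)-Q(x^*)\|\le2\|\varepsilon\|.$$

(ii) Assume that $x^*$ has support $\Gamma=\{1,\dots,s\}$, and put $k=\lfloor s/5\rfloor$. Apply $Q_5$ to each of the first $k$ blocks of five coordinates of $x-x^*$. Observe the next $s-5k$ coordinates directly. Apply a $2s\times(n-s)$ Vandermonde matrix to the remaining ones. After constant terms are removed, this is a design with $m=3s+2k$. It is uniformly $2s$-regular by Proposition 1.

Fix $\xi$ such that at least one of its first $k$ blocks of seven coordinates lies in $\Omega$. Suppose that minimizers $\hat x$ exist along a sequence $\sigma\to0$. Then $Q(\hat x)\to Q(x^*)$. By Lemma 5(i), along a subsequence each $|\hat x_j-x_j^*|$ with $j\le s$ tends to $0$ or $\infty$. Eventually all these $\hat x_j$ are nonzero, so $\hat x\in\mathbb R^\Gamma$.

On $\mathbb R^\Gamma$ the objective is a sum over the blocks, and so each block problem has a minimizer. This contradicts Lemma 5(ii). Thus $y\in N$ for all small $\sigma$. These $\xi$ have probability $1-(1-p_0)^k$, and Fatou's lemma finishes the proof. □

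## 3. Complexity of Almost Sure Existence

The class $\forall\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding real sentences $\forall u\,\exists v\,\varphi(u,v)$. Here $\varphi$ is a Boolean combination of polynomial inequalities with integer coefficients. Omitting $v$ gives the class $\forall\mathbb R$, which contains the problem of testing uniform regularity. The class $\forall\exists\mathbb R$ lies between $\Pi_2^p$ and PSPACE.

**Definition 2.** The problem ASE (almost sure existence) takes a rational design and an integer $s$, and asks whether $N$ is null.

We use two published results.

**(F1)** (Schaefer and Štefankovič, 2024). It is $\forall\exists\mathbb R$-complete to decide sentences

$$\forall u'\in[0,1]^k\ \exists v'\in[0,1]^l:\ P_0(u',v')=0, \tag{6}$$

where $P_0$ is an integer polynomial whose degree is bounded by an absolute constant.

**(F2)** (Basu *et al.*, 2006, Theorem 14.16). Consider a formula of length $\ell$ with a bounded number of quantifier blocks and integer polynomials of bounded degree. It is equivalent to a quantifier-free formula whose polynomials have degrees and coefficient bit lengths at most $2^{\operatorname{poly}(\ell)}$.

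**Lemma 6.** *ASE belongs to $\forall\exists\mathbb R$.*

**Proof.** We express "$N$ has nonempty interior" by an $\exists\forall$ sentence of polynomial size. Let $\mu(y)$ be the least norm of a minimizer of (2), with $\mu=\infty$ on $N$. For $\rho,\tau>0$ and $\alpha=(\alpha_1,\dots,\alpha_{m+1})\in(\mathbb R^m)^{m+1}$, let $\varphi(\rho,\alpha,\tau)$ be the statement

$$\exists y:\quad\|y\|\le1/\rho\quad\text{and}\quad\mu(y+\alpha_i)>1/\tau\quad(i=1,\dots,m+1).$$

By compactness, $\mu(y+\alpha_i)>1/\tau$ is equivalent to

$$\exists x_i\in S\ \ \forall x\in S:\quad\tau^2\|x\|^2\le1\ \Rightarrow\ f_{y+\alpha_i}(x_i)<f_{y+\alpha_i}(x).$$

Membership in $S$ is expressed by $0/1$ support variables in the same quantifier block. Hence $\varphi$ is an $\exists\forall$ formula of polynomial size and bounded degree.

List $\rho$, the entries of $\alpha$, and $\tau$, in this order, as $\epsilon_1,\dots,\epsilon_J$. Say that a statement holds *eventually* if it holds whenever each $\epsilon_j>0$ is sufficiently small in terms of its predecessors.

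If $N$ contains an open ball, then $\varphi$ holds eventually: take $y$ to be its center.

Suppose instead that $N$ is null. The semialgebraic function $\mu$ is then finite and continuous outside a proper algebraic subset $Z\subset\mathbb R^m$. The set of $\alpha$ for which some $y$ has all $y+\alpha_i\in Z$ is a linear image of $\mathbb R^m\times Z^{m+1}$. Its dimension is at most

$$m+(m+1)(m-1)<m(m+1).$$

It therefore lies in the zero set of a nonzero polynomial, which $\alpha$ eventually avoids. For such $\alpha$, the function $y\mapsto\min_i\mu(y+\alpha_i)$ is locally bounded everywhere. It is thus bounded on $\|y\|\le1/\rho$, and $\varphi$ fails for small $\tau$. So $\varphi$ fails eventually.

It remains to compute the eventual truth value. By (F2), $\varphi$ depends only on the signs of integer polynomials in $\epsilon$ with degrees and bit lengths at most $2^R$, where $R$ is polynomially bounded. The eventual sign of a nonzero polynomial is that of its dominant term. This is the term with the least exponent of $\epsilon_J$, ties being broken by $\epsilon_{J-1}$, and so on.

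Put $\epsilon_j=2^{-2^{jR'}}$. For any other monomial, the ratio to the dominant monomial is at most $\epsilon_j\prod_{i<j}\epsilon_i^{-2^R}$ for some $j$. There are at most $(2^R+1)^J$ monomials. Hence the dominant term determines the sign at this point, once $R'$ is a sufficiently large polynomial in $R$ and $J$.

These values of $\epsilon_j$ are defined by $JR'$ successive squarings starting from $1/2$. Adding the squaring equations to the existential block gives the required sentence. □

For the lower bound, we build a design with a cusp along its missing points. The cusp attracts an open set of data unless another curve of the model crosses it. Such a curve will exist exactly when the existential quantifier in (6) has a witness.

**Construction.**

*Step 0 (the sentence).* Given (6), put $K=k+l$. For $u\in\mathbb R^k$ and $v\in\mathbb R^{2K}$, let

$$\begin{aligned}P(u,v)={}&P_0(Kv_1^2,\dots,Kv_K^2)^2+\sum_{i\le K}(Kv_i^2+Kv_{K+i}^2-1)^2\\&+\sum_{i\le k}\big(Kv_i^2(1+u_i^2)-1\big)^2+(\|v\|^2-1)^{2r},\end{aligned}$$

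where the constant $r$ is chosen so that $4r$ exceeds the degree of the other terms. The first sum vanishes only if $\|v\|=1$, and it lets each $Kv_i^2$, $i\le K$, range over $[0,1]$. The numbers $1/(1+u_i^2)$ range over $(0,1]$. The set of $u'$ having a witness in (6) is closed. Hence (6) is equivalent to

$$\forall u\in\mathbb R^k\ \exists v\in\mathbb R^{2K}:\ P(u,v)=0. \tag{7}$$

Put $F=\|v\|^2P=\sum_\pi F_\pi\pi$, where $\pi$ runs over the nonconstant monomials in $(u,v)$ of degree at most $D=4r+2$. The part of $F$ of degree $D$ is $\|v\|^D$.

*Step 1 (the variables).* The primary variables are $u$, $v$ and two scalars $a,b$. Each auxiliary variable $w$ comes with one measurement $e_w$, equal to $w$ minus a product of two earlier variables. These measurements are

$$c-b^2,\quad d-bc,\quad g-d^2,\quad h-db,\quad c_j-cv_j,\quad w_\pi-w_{\pi'}\omega.$$

Here $j\le2K$. For each monomial $\pi$ we fix a factorization $\pi=\pi'\omega$, with $\omega$ a coordinate of $(u,v)$, and $w_1$ means $d$. Let $e$ be the vector of all these measurements. Then $(a,b,u,v,e)$ is a global polynomial coordinate system on the signal space.

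*Step 2 (the measurements).* The map $Q$ consists of $e$, $u$, and

$$\begin{gathered}a,\qquad ab,\qquad av_j,\qquad b-ah,\qquad v_j-aw_{v_j},\\ \chi=ad,\qquad\zeta=ag-d,\qquad T_j=ac_j,\qquad\Phi=a\sum_\pi F_\pi w_\pi.\end{gathered}$$

Take $s=n$ to be the total number of variables. Since $D$ is constant, this design is computed in polynomial time.

**Lemma 7.** *The constructed map $Q$ is injective. Put $\theta=(u,v,e,\zeta)$. There is a map $\Psi(t,\theta)$, smooth on a neighborhood of $\{t=0\}$, with the following properties.*

(i) *For small $t\ne0$, $\Psi(t,\theta)$ is the value of $Q$ at the unique signal having $b=1/t$ and the given $\theta$.*

(ii) *The $(u,e,\zeta)$ components of $\Psi$ are those of $\theta$. Locally uniformly in $\theta$,*

$$ab=t^2+O(t^4),\quad\chi=1+O(t^3),\quad T=tv+O(t^3),\quad\Phi=F(u,v)+O(t^3),$$

*and all remaining components are $O(t^2)$.*

(iii) *The missing points are exactly the points $\Psi(0,\theta)$. Every sequence of signals whose images converge to a missing point has a subsequence on which $|b|\to\infty$ and $\theta$ converges.*

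**Proof.** The values $a,u,e$ are observed. If $a\ne0$, then $ab$ and $av_j$ determine $b$ and $v$. If $a=0$, then $b-ah$ and $v_j-aw_{v_j}$ do. So $Q$ is injective.

By induction on the degree, $w_\pi=d\pi+r_\pi(u,v,e)$, where $r_\pi$ is a polynomial whose degree in $(u,v)$ is less than $\deg\pi$. Consequently

$$\begin{aligned}b-ah&=(1-\chi)b-ae_h,& v_j-aw_{v_j}&=(1-\chi)v_j-ae_{w_{v_j}},\\ T_j&=acv_j+ae_{c_j},&\Phi&=\chi F(u,v)+aE(u,v,e),\end{aligned} \tag{8}$$

where the polynomial $E$ has degree less than $D$ in $(u,v)$.

For $b=1/t$, we have $c=t^{-2}+e_c$ and $d=t^{-3}\delta$, where $\delta=1+e_ct^2+e_dt^3$. Solving $\zeta=a(d^2+e_g)-d$ for $a$ gives

$$a=t^3\,\frac{\delta+\zeta t^3}{\delta^2+e_gt^6}=t^3+O(t^5),\qquad\chi-1=t^3\,\frac{\delta\zeta-e_gt^3}{\delta^2+e_gt^6}. \tag{9}$$

Substituting (9) into $ab$, $av_j$ and (8) gives rational functions without poles at $t=0$. These define $\Psi$ and prove (i) and (ii).

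Each $\Psi(0,\theta)$ lies in $\overline X$. It has $a=0$ and $\chi=1$, so it is not in $X$.

Conversely, take a sequence of signals whose images converge to a missing point. It has no bounded subsequence, and $a,u,e,\zeta,\chi$ converge along it.

Suppose that $b$ is bounded along a subsequence. Then so is $d$, and $a$ and $1-\chi=1-ad$ cannot both tend to zero. The vector $av$ is bounded, and so is $(1-\chi)v$ by (8). Thus $v$, and with it the whole signal, is bounded along that subsequence. This is a contradiction.

Hence $|b|\to\infty$, and (9) gives $a\to0$ and $\chi\to1$. By (8),

$$\Phi=\chi\|v\|^D+O(1+\|v\|^{D-1}).$$

So $v$ is bounded, and $\theta$ converges along a subsequence. This proves (iii). □

**Lemma 8.** *If (7) is true, the constructed set $X$ satisfies the hypothesis of Lemma 2(i). If (7) is false, it satisfies the hypothesis of Lemma 2(ii).*

**Proof.** Suppose that (7) is true. All missing points lie in $H=\{T=0\}$. The point $\Psi(0,\theta)$ depends on $v$ only through $F(u,v)$. If $v=0$, replace it by a solution of $P(u,v)=0$. This solution has norm one and also gives $F=0$.

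Every missing point is therefore $\Psi(0,\theta)$ for some $\theta$ with $v\ne0$. The derivative of $t\mapsto\Psi(t,\theta)$ at $0$ has $T$-component $v$, so it is not parallel to $H$.

Now suppose that (7) is false. Choose $u_0$ with $P(u_0,v)>0$ for all $v$. Put $\theta_0=(u_0,0,0,0)$ and $p=\Psi(0,\theta_0)$. Let $L$ be the affine subspace on which $u,e,\zeta$ are arbitrary, $\chi=1$, and all other components vanish. It consists of the points $\Psi(0,\theta)$ with $v=0$, so $L\subseteq\overline X$.

Since $F(u_0,v)=0$ only for $v=0$, the equation $\Psi(0,\theta)=p$ forces $\theta=\theta_0$. By Lemma 7(iii), every point $z\in X$ sufficiently near $p$ is $\Psi(t,\theta)$ with $t\neq0$ small and $\theta$ near $\theta_0$. There $F(u,v)$ lies between two positive multiples of $\|v\|^2$.

Let $\lambda$ be the sum of the components $ab$ and $\Phi$. Lemma 7(ii) and the inequality $2|t|\|v\|\le t^2+\|v\|^2$ give constants $C_1,C_2>0$ such that

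$$\lambda(z)\ge C_1(t^2+\|v\|^2),\qquad0<\operatorname{dist}(z,L)\le C_2(t^2+\|v\|^2).$$

This is the hypothesis of Lemma 2(ii). □

**Theorem 4.** *ASE is $\forall\exists\mathbb R$-complete under deterministic polynomial-time many-one reductions. The reduction can be chosen so that every design it produces is uniformly $s$-regular and has $A_i=a_ia_i^T$ for rational vectors $a_i$, possibly zero. One may require either $s=n$ or $s<n$.*

**Proof.** Membership is Lemma 6. Hardness for uniformly regular designs with $s=n$ follows from (F1), Proposition 1, and Lemmas 2, 7 and 8.

To obtain matrices of rank at most one, let $a_j$ run over the standard basis vectors and their pairwise sums. Write $A_i=\sum_j\kappa_{ij}a_ja_j^T$ with rational $\kappa_{ij}$. Introduce new variables $z_j$ and use the measurements

$$e'_j=(a_j^Tx)^2-z_j,\qquad\sum_j\kappa_{ij}z_j+b_i^Tx.$$

The latter equal $Q(x)_i-\sum_j\kappa_{ij}e'_j$. So the new map is injective, and its image is an invertible linear image of $X\times\mathbb R^M$, where $M$ is the number of new variables. Both hypotheses of Lemma 2 are preserved.

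Finally, composing with a Vandermonde matrix as in Lemma 1 gives $s<n$. It preserves the image, uniform $s$-regularity, and the form $A_i=a_ia_i^T$. □

**Corollary 1.** *Unless $\forall\mathbb R=\forall\exists\mathbb R$, no universal sentence computable in polynomial time from the design characterizes almost sure existence among uniformly $s$-regular designs.*

**Proof.** Composing such a sentence with the reduction of Theorem 4 would put (6) in $\forall\mathbb R$. □

Uniform regularity of any order, $s$-regularity of a matrix, and the complement property are all expressed by universal sentences of this kind.

## 4. Examples

**Example 1 (Continued).** Suppose that no n onzero $v\in S$ satisfies $v^TA_iv=0$ for all $i$. Compactness then gives $\|Q(x)\|\ge c\|x\|^2-C\|x\|$ on $S$ with $c>0$, so $N=\varnothing$. This covers localization and phase retrieval with the $s$-complement property. The existence conclusions of Fan *et al.* (2019) for these two applications therefore stand.

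It also covers almost every design with $m\ge s$, because $s$ generic quadratic forms in $s$ variables have no common nonzero root. The failures found above concern structured designs.

**Example 2 (Continued).** Take $f(x)=f_0(Vx)$, where $f_0=\|Q_3-(0,1,0,0)\|^2$ and $V$ is the $3\times n$ Vandermonde matrix. Consider the projected gradient method of Fan *et al.* (2019) with exact gradients,

$$x^{k+1}=P_S\big(x^k-\tau_k\nabla f(x^k)\big).$$

Here $P_S$ keeps three coordinates of largest magnitude, and $\tau_k$ is found by backtracking until

$$f(x^k)-f(x^{k+1})\ge\tfrac\delta2\|x^{k+1}-x^k\|^2.$$

The polynomial $f_0$ is positive and has finitely many critical values. Let $\eta>0$ be smaller than all of them. Since $\inf f_0=0$, the points of $S$ with $f<\eta$ form a nonempty relatively open set. We claim that the iterates are unbounded from every such starting point.

If they were bounded, the step sizes would be bounded away from zero, and the descent condition would give $x^{k+1}-x^k\to0$. On the three retained coordinates, $\nabla f(x^k)$ equals $(x^k-x^{k+1})/\tau_k$. Some accumulation point $\bar x$ would then satisfy $V_\Gamma^T\nabla f_0(V\bar x)=0$ for a set of three columns $\Gamma$. As $V_\Gamma$ is invertible, $f_0$ would have a critical value below $\eta$, a contradiction.

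Boundedness of the iterates, asserted in Lemma 3 of that paper, therefore also requires a hypothesis beyond uniform regularity.

## References

Ahmadi, AA and J Zhang (2020). On the complexity of testing attainment of the optimal value in nonlinear optimization. *Mathematical Programming*, 184, 221–241.

Bass, H, EH Connell and D Wright (1982). The Jacobian conjecture: Reduction of degree and formal expansion of the inverse. *Bulletin of the American Mathematical Society*, 7, 287–330.

Basu, S, R Pollack and M-F Roy (2006). *Algorithms in Real Algebraic Geometry*, 2nd edn. Springer.

Białynicki-Birula, A and M Rosenlicht (1962). Injective morphisms of real algebraic varieties. *Proceedings of the American Mathematical Society*, 13, 200–203.

Bochnak, J, M Coste and M-F Roy (1998). *Real Algebraic Geometry*. Springer.

Bürgisser, P and F Cucker (2009). Exotic quantifiers, complexity classes, and complete problems. *Foundations of Computational Mathematics*, 9, 135–170.

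Danielewski, W (1989). On a cancellation problem and automorphism groups of affine algebraic varieties. Preprint, Warsaw.

de Silva, V and L-H Lim (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30, 1084–1127.

Fan, J, L Kong, L Wang and N Xiu (2018). Variable selection in sparse regression with quadratic measurements. *Statistica Sinica*, 28, 1157–1178.

Fan, J, L Wang and A Yan (2019). An inexact projected gradient method for sparsity-constrained quadratic measurements regression. *Asia-Pacific Journal of Operational Research*, 36(2), 1940008.

Fan, J, J Sun, A Yan and S Zhou (2022). An oracle gradient regularized Newton method for quadratic measurements regression. arXiv:2202.09651.

Fan, J, J Yang, X Zhang and L Wang (2026). Support recovery and $\ell_2$-error bound for sparse regression with quadratic measurements via weakly-convex-concave regularization. arXiv:2602.17466.

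Koiran, P (1999). The real dimension problem is $\mathrm{NP}_{\mathbb R}$-complete. *Journal of Complexity*, 15, 227–238.

Le, Q-T, E Riccietti and R Gribonval (2023). Does a sparse ReLU network training problem always admit an optimum? In *Advances in Neural Information Processing Systems*, 36.

Qi, Y, M Michałek and L-H Lim (2020). Complex best $r$-term approximations almost always exist in finite dimensions. *Applied and Computational Harmonic Analysis*, 49, 180–207.

Schaefer, M and D Štefankovič (2024). Beyond the existential theory of the reals. *Theory of Computing Systems*, 68, 195–226.

Thaker, P, G Dasarathy and A Nedić (2020). On the sample complexity and optimization landscape for quadratic feasibility problems. arXiv:2002.01066.

Wang, SS-S (1980). A Jacobian criterion for separability. *Journal of Algebra*, 65, 453–494.
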